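# An Elementary Proof of the Central Limit Theorem for the Extrinsic Mean of Reflection Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schoenberg embedding identifies the reflection shapes of $k$ landmarks in $\mathbb{R}^m$, $k>m$, with the positive semidefinite matrices of order $k-1$, trace one and rank at most $m$. Ding and Qi derived a central limit theorem for the extrinsic mean of an i.i.d. sample, assuming that the population mean is unique, from the differentiability theory of spectral operators. We give a short proof that needs no such theory. A Lagrange multiplier on the preshape sphere yields a quadratic equation for the mean. The difference of its sample and population versions is an exact linear system, whose limit is solved entry by entry, and Slutsky's lemma completes the proof. Repeated eigenvalues and means of rank less than $m$ are allowed. In the latter case the derivative in the limit is a directional one. We also correct an index set in the original formula for this derivative.

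## 1 Introduction

Landmark data in biology and medical imaging are often compared after position, size, orientation and handedness have been discarded. What is left is a reflection shape, a variant of the shape of Kendall [12]. Reflection shapes do not form a vector space, but they can be embedded in a space of symmetric matrices [1, 2, 9]. Averaging there and returning to the nearest embedded shape gives the *extrinsic mean*.

The large sample theory of extrinsic means on manifolds is due to Hendriks and Landsman [11] and to Bhattacharya and Patrangenaru [3, 4]. It applies the delta method to the nearest point projection, so the main work is to differentiate that projection. Bhattacharya [2] did this for reflection shapes of full rank by perturbing eigenvalues and eigenvectors. Ding and Qi [7] considered the whole reflection shape space. Their main theorem [7, Theorem 1] is a central limit theorem that assumes only uniqueness of the mean. They compute the projection from Ky Fan's inequality, including its equality case, and the KKT conditions. They then invoke the differentiability of spectral operators (see [8]), which itself rests on perturbation expansions of spectral decompositions, and conclude with a convergence lemma of Anderson.

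In this paper we derive both the mean and its limit law from the single equation
$$A(Z-A-\theta I)=0,$$
which holds, with a scalar $\theta$, for every embedded shape $A$ nearest to a symmetric matrix $Z$. The equation forces $A$ and $Z$ to commute, and this replaces Ky Fan's inequality. Since it is quadratic, the difference of two instances can be written as a linear system with no remainder, and this replaces the perturbation theory. No eigenvalue or eigenvector is differentiated, and no manifold structure on the shape space or implicit function theorem is needed. Beyond elementary calculus and linear algebra, we use only the law of large numbers, the classical central limit theorem and Slutsky's lemma. The proof also covers means of rank less than $m$, where the differentiability used in [7] can fail (Remark 2).

Several ingredients have precedents. The closest is the computation of Busseti, Moursi and Boyd [6, Appendix B], who find the derivative of the projection onto the positive semidefinite cone by passing from a complementarity identity to a Sylvester equation. Feppon and Lermusiaux [10] obtain the derivative of the truncated singular value decomposition from an optimality condition and the curvature of the fixed rank manifold. We subtract optimality conditions instead of differentiating them, so one calculation gives both the existence and the value of the derivative. Writing optimality conditions through a factorization $X^TX$ is familiar from Burer and Monteiro [5]. The projection formula in Section 3 is known: see [2] for positive semidefinite matrices of trace one, and Kyrillidis et al. [13] and [7] for the general case. The exchange step in its proof also appears in [13]. We prove the formula in full, so that nothing from these papers is assumed.

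Section 2 fixes the setting, Section 3 computes the extrinsic mean, and Section 4 proves the central limit theorem.

**Notation.** Throughout, $1\le m<k$ and $p:=k-1$.

- $\mathcal S^p$ is the space of real symmetric $p\times p$ matrices, and $\mathcal O^p$ is the orthogonal group.
- $\|\cdot\|$ is the Frobenius norm, $I$ is the identity matrix, and $\delta_{ij}$ are its entries.
- $x_+:=\max(x,0)$, and $\xrightarrow{d}$ denotes convergence in distribution.

## 2 Reflection shapes and their embedding

After centering and scaling, a configuration of $k$ landmarks in $\mathbb{R}^m$, not all equal, is represented by a *preshape* $X\in\mathbb{R}^{m\times p}$ with $\|X\|=1$. Its reflection shape is the orbit $[X]=\{RX\mid R\in\mathcal O^m\}$, and these orbits form the space $\mathrm R\Sigma_m^k$.

Two preshapes lie in the same orbit exactly when they have the same Gram matrix. Hence the Schoenberg mapping $J([X]):=X^TX$ is a bijection from $\mathrm R\Sigma_m^k$ onto the compact set
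$$\mathcal M:=\{Y\in\mathcal S^p\mid Y\text{ is positive semidefinite},\ \operatorname{tr}Y=1,\ \operatorname{rank}Y\le m\}.$$
The extrinsic distance between two shapes is the Frobenius distance between their images. For $Z\in\mathcal S^p$, let $\Pi(Z)$ be the nonempty set of points of $\mathcal M$ nearest to $Z$. When this set is a singleton, we identify it with its element.

## 3 The extrinsic mean

Let $\xi$ be a random reflection shape with distribution $\mathcal Q$, and put $Y:=J(\xi)$ and $\mu:=\mathbb EY$. The extrinsic mean of $\mathcal Q$ is said to *exist* if exactly one shape minimizes the expected squared extrinsic distance to $\xi$. Since
$$\mathbb E\|Y-A\|^2=\mathbb E\|Y-\mu\|^2+\|\mu-A\|^2,\qquad A\in\mathcal M,$$
the set of minimizers is $J^{-1}(\Pi(\mu))$, as observed in [3]. The same holds for an empirical distribution, with the sample average in place of $\mu$.

We therefore compute $\Pi$. Let $Z\in\mathcal S^p$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\theta=\theta(Z)$ be the solution of
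$$\sum_{i=1}^m(\lambda_i-\theta)_+=1. \tag{1}$$
There is exactly one, because the left side is continuous in $\theta$ and decreases strictly from $+\infty$ until it reaches $0$. Put $a_i:=(\lambda_i-\theta)_+$ for $i\le m$ and $a_i:=0$ for $i>m$.

**Proposition 1** *For every $Z\in\mathcal S^p$,*
$$\Pi(Z)=\{U\operatorname{diag}(a)U^T\mid U\in\mathcal O^p,\ Z=U\operatorname{diag}(\lambda)U^T\}, \tag{2}$$
*and every $A\in\Pi(Z)$ satisfies*
$$A\,(Z-A-\theta(Z)I)=0. \tag{3}$$
*The set $\Pi(Z)$ has more than one element if and only if $m<p$ and $\lambda_m=\lambda_{m+1}>\theta$.*

**Proof.** Let $A=X^TX\in\Pi(Z)$, where $X$ is a preshape. Then $X$ minimizes $\|X^TX-Z\|^2$ on the unit sphere, so the gradient $4X(A-Z)$ is a multiple of $X$. Multiplying on the left by $X^T$ gives
$$A(Z-A-cI)=0\quad\text{for some }c\in\mathbb{R}. \tag{4}$$
Thus $AZ=A^2+cA$ is symmetric, so $A$ and $Z$ commute. Write $Z=U\operatorname{diag}(\lambda)U^T$ and $A=U\operatorname{diag}(b)U^T$ with $U\in\mathcal O^p$, ordering the columns so that $b$ is non-increasing within each group of equal $\lambda_i$.

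If $\lambda_i>\lambda_j$ and $b_i<b_j$, exchanging $b_i$ and $b_j$ would lower $\|A-Z\|^2$ by $2(\lambda_i-\lambda_j)(b_j-b_i)$. So the whole vector $b$ is non-increasing. In particular, $b_1>0$ and $b_i=0$ for $i>m$.

Let $i\le m$. If $b_i>0$, then (4) gives $b_i=\lambda_i-c$. If $b_i=0$, moving a small amount $\varepsilon>0$ from $b_1$ to $b_i$ keeps $A$ in $\mathcal M$ and changes $\|A-Z\|^2$ by $2\varepsilon(c-\lambda_i)+2\varepsilon^2$, so $\lambda_i\le c$. In both cases $b_i=(\lambda_i-c)_+$. Now $\operatorname{tr}A=1$ gives $c=\theta$ and $b=a$.

This proves (3) and one inclusion in (2). The other follows because all matrices on the right of (2) lie in $\mathcal M$ and have the same distance from $Z$.

If $m<p$ and $\lambda_m=\lambda_{m+1}>\theta$, exchanging columns $m$ and $m+1$ of $U$ gives a second nearest point. Otherwise $a_i=a_j$ whenever $\lambda_i=\lambda_j$. Then $U\operatorname{diag}(a)U^T$ acts by a fixed scalar on each eigenspace of $Z$ and does not depend on $U$. $\square$

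From now on, $\lambda$, $\theta$ and $a$ refer to $Z=\mu$, and $\kappa$ is the number of positive $a_i$. As $\mu$ is positive semidefinite with trace one, (1) is solved by $\theta=-\frac1m\sum_{i>m}\lambda_i$. Proposition 1 therefore gives the following alternatives.

**Corollary 1**

*(i) If $\operatorname{rank}\mu\le m$, then $\theta=0$, $\kappa=\operatorname{rank}\mu$, and the extrinsic mean exists, with $\Pi(\mu)=\mu$.*

*(ii) If $\operatorname{rank}\mu>m$, then $\theta<0$, $\kappa=m$, and the extrinsic mean exists if and only if $\lambda_m>\lambda_{m+1}$.*

## 4 The asymptotic distribution of the sample extrinsic mean

Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution $\mathcal Q$, and put $Y_i:=J(\xi_i)$ and $\overline Y_n:=\frac1n\sum_{i=1}^nY_i$. The $Y_i$ are bounded. Hence $\overline Y_n\to\mu$ almost surely, and
$$G_n:=\sqrt n\,(\overline Y_n-\mu)\xrightarrow{d}G,$$
where $G$ is a centered Gaussian element of $\mathcal S^p$ with the covariance of $Y_1$.

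We use Slutsky's lemma [14, Lemma 2.8] in the following form. If random linear maps $L_n$ converge in probability to a fixed map $L$, and $W_n=L_n(G_n)$ with probability tending to one, then $W_n\xrightarrow{d}L(G)$.

Suppose that the extrinsic mean exists. Conjugation by an orthogonal matrix is an isometry of $\mathcal S^p$ that preserves $\mathcal M$. We may thus write all matrices in an orthonormal basis in which $\mu=\operatorname{diag}(\lambda)$. In this basis, define the linear map $L:\mathcal S^p\to\mathcal S^p$ by
$$L(H)_{ij}=L(H)_{ji}:=\begin{cases}
H_{ij}-\dfrac{\delta_{ij}}{\kappa}\displaystyle\sum_{l=1}^{\kappa}H_{ll}&\text{if } i\le j\le\kappa,\\[3mm]
\dfrac{\lambda_i-\theta}{\lambda_i-\lambda_j}\,H_{ij}&\text{if } i\le\kappa<j,\\[3mm]
0&\text{if }\kappa<i\le j.
\end{cases} \tag{5}$$
The denominators are positive by Corollary 1. Finally, write
$$\Pi'(\mu)(H):=\lim_{s\to0}\frac{\Pi(\mu+sH)-\Pi(\mu)}{s}$$
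when this limit exists. If $\Pi$ is Fréchet differentiable at $\mu$, this is its derivative applied to $H$.

**Theorem 1** (cf. [7, Theorem 1]) *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathrm R\Sigma_m^k$ with a distribution whose extrinsic mean exists. Almost surely, $\Pi(\overline Y_n)$ is a singleton for all large $n$. For any measurable choice of $A_n\in\Pi(\overline Y_n)$,*
$$\sqrt n\,\big(A_n-\Pi(\mu)\big)\xrightarrow{d}L(G)\qquad\text{as }n\to\infty.$$
*Moreover, almost surely $\Pi'(\mu)(G)$ exists and equals $L(G)$.*

**Proof.** Put $A:=\Pi(\mu)=\operatorname{diag}(a)$.

*Case (i): $\operatorname{rank}\mu\le m$.* For $j>\kappa$, the entry $(Y_i)_{jj}$ is nonnegative with mean zero, so it vanishes almost surely. Since $Y_i$ is positive semidefinite, its $j$-th row and column vanish too. Thus, almost surely, $\overline Y_n$ has rank at most $\kappa$, lies in $\mathcal M$, and is its own projection. Hence $\sqrt n(A_n-A)=G_n\xrightarrow{d}G$.

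The $G_n$, and therefore $G$, lie almost surely in the subspace of traceless symmetric matrices supported on the leading $\kappa\times\kappa$ block. For $H$ in this subspace, $\mu+sH\in\mathcal M$ when $|s|$ is small, so $\Pi'(\mu)(H)=H=L(H)$.

*Case (ii): $\operatorname{rank}\mu>m$.* Here $\kappa=m$, $\theta<0$ and $\lambda_m>\lambda_{m+1}$. Put
$$N:=\mu-A-\theta I=\operatorname{diag}(0,\dots,0,\lambda_{m+1}-\theta,\dots,\lambda_p-\theta),$$
so that $AN=0$. Given $Z\in\mathcal S^p$ and $B\in\Pi(Z)$, let
$$H:=Z-\mu,\qquad D:=B-A,\qquad t:=\theta(Z)-\theta.$$
Equation (3) for $B$ reads $B(N+H-D-tI)=0$. Since $BN=DN$ and $\operatorname{tr}B=\operatorname{tr}A$, we obtain
$$B(D+tI)-DN=BH,\qquad \operatorname{tr}D=0. \tag{6}$$

Keep the trace equation and the entries $i\le j$ of the matrix equation. With $B$ and $H$ regarded as free parameters, these form a square linear system in the unknown $(D,t)\in\mathcal S^p\times\mathbb{R}$. At $B=A$, it consists of $\operatorname{tr}D=0$ and
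$$\begin{aligned}
(\lambda_i-\theta)(D_{ij}+t\delta_{ij})&=(\lambda_i-\theta)H_{ij}&&\text{if } i\le j\le m,\\
(\lambda_i-\lambda_j)D_{ij}&=(\lambda_i-\theta)H_{ij}&&\text{if } i\le m<j,\\
(\theta-\lambda_j)D_{ij}&=0&&\text{if } m<i\le j.
\end{aligned}$$
The first factor in each line is nonzero. So there is exactly one solution, namely $t=\frac1m\sum_{l\le m}H_{ll}$ and $D=L(H)$. The coefficients of the system are continuous in $B$. By Cramer's rule, it remains uniquely solvable for $B$ near $A$, with $D=L_B(H)$ for a linear map $L_B$ that tends to $L$ as $B\to A$.

Now let $Z\to\mu$. The inequality $\|B-Z\|\le\|A-Z\|$ shows that every limit point of $B\in\Pi(Z)$ in the compact set $\mathcal M$ is nearest to $\mu$. Hence $B\to A$. The gap between the $m$-th and $(m+1)$-th eigenvalues persists near $\mu$, so $\Pi(Z)$ is a singleton there by Proposition 1. Thus, for all $Z$ near $\mu$,
$$\Pi(Z)-\Pi(\mu)=L_{\Pi(Z)}(Z-\mu),\qquad\text{and}\qquad L_{\Pi(Z)}\to L\ \text{ as }Z\to\mu.$$
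In particular, $L$ is the Fréchet derivative of $\Pi$ at $\mu$.

Take $Z=\overline Y_n$. Almost surely, for all large $n$, the projection is unique and $\sqrt n(A_n-A)=L_{A_n}(G_n)$, where $L_{A_n}\to L$. Slutsky's lemma gives the stated limit. $\square$

The following remarks compare the statement with that of [7]. The proof does not depend on them.

**Remark 1** In [7], one sets $\theta_j:=(\sum_{i\le j}\lambda_i-1)/j$ and defines $\kappa$ as the largest $j\le m$ with $\lambda_j>\theta_j$. This inequality says that $\sum_{i\le m}(\lambda_i-\lambda_j)_+<1$, which by (1) means $\lambda_j>\theta$. So the two definitions of $\kappa$ agree, and $\theta=\theta_\kappa$.

Formula (5) is then [7, (15)] with one correction. The trace term there is taken over $\alpha=\{j\mid\lambda_j>\lambda_m\}$, whereas it must be taken over $\{1,\dots,\kappa\}$. For example, when $m=1$ the set $\alpha$ is empty and the printed expression has trace $H_{11}$, although every derivative of $\Pi$ has trace zero.

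**Remark 2** The proof in [7] asserts that $\Pi$ is differentiable near $\mu$ whenever the extrinsic mean exists. This can fail when $\operatorname{rank}\mu<m$. Take $m=2$, $p=3$, $\mu=\operatorname{diag}(1,0,0)$ and $H=\operatorname{diag}(-1,1,0)$. By Proposition 1, $\Pi(\mu+sH)$ equals $\mu+sH$ for $0\le s\le1$ and equals $\mu$ for $s<0$. Case (i) shows that the sample average almost surely never moves in such a direction. The theorem therefore holds without any additional hypothesis, with $\Pi'(\mu)(G)$ understood as a directional derivative.
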